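\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\numberwithin{equation}{section}

\begin{document}
\title{The Price of a Square Deal:\\ Block Size versus Sample Size in Convex Tensor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex programs for recovering a low-rank tensor differ widely in how many measurements they need. We show that the order $s$ of the largest semidefinite constraint limits how few can suffice. Consider any convex regularizer described by quasi-polynomially many linear matrix inequalities of order $s$. To recover $K$-way tensors of length $n$ and CP rank $r$, it needs, up to logarithmic factors, $n^K\min\{1,r/\gamma(s)\}$ Gaussian measurements, where
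\[
\gamma(s)=\min\bigl\{s,\ \sqrt{s\,n^{\lfloor K/2\rfloor}},\ n^{K/2}\bigr\}.
\]
Explicit norms attain this bound for all $K$ and $s$ when $r$ is bounded, and for all $r$ when $K$ is even or $s\le n^{\lfloor K/2\rfloor}$. Thus the sum of nuclear norms and the square norm are each optimal for their block size, while linear and second-order cone programs need nearly $n^K$ measurements even at rank one. For even $K$ and Tucker rank $r$, we also show that the square norm's rate $r^{K/2}n^{K/2}$ cannot be improved, beyond logarithms, with blocks of order at most $(n/r)^{K/2+1}$.
\end{abstract}

\section{Introduction}

A low-rank tensor has far fewer parameters than entries, so one hopes to recover it from few linear measurements. Let $\X_0$ be a real $K$-way tensor of length $n$, with $K,n\ge2$. Write $N=n^K$ and $q=\lfloor K/2\rfloor$. We observe $\mathcal G[\X_0]$, where $\mathcal G:\R^N\to\R^m$ has independent standard Gaussian entries. The convex approach fixes a regularizer $f$ and solves
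\begin{equation}\label{eq:prog}
\text{minimize}\quad f(\X)\quad\text{subject to}\quad\mathcal G[\X]=\mathcal G[\X_0].
\end{equation}

Mu, Huang, Wright and Goldfarb \cite{MHWG} proved that the sum of the nuclear norms of the unfoldings (SNN) needs order $rn^{K-1}$ measurements on the set $\mathfrak T_r$ of tensors of Tucker rank at most $(r,\dots,r)$. They proposed the \emph{square norm}, the nuclear norm of the $n^q\times n^{K-q}$ reshaping $\X_\square$. It succeeds with $O(r^qn^{K-q})$ measurements on $\mathfrak T_r$, and with $O(rn^{K-q})$ at CP rank $r$. They gave two explanations for the weakness of the SNN. One is that a sum of norms is often little better than its best term, as first observed by Oymak et al.\ \cite{OJFEH}. The other, offered informally, is that its matrices are far from square.

We turn the second explanation into a theorem about all semidefinite programs. The SNN can be written with linear matrix inequalities, or \emph{blocks}, of order $n+1$. The square norm uses blocks of order $n^q+1$. Could a cleverer program, with many small blocks and any number of auxiliary variables, do as well? Section \ref{sec:lower} shows that it cannot. With blocks of order $s$, the compression ratio $N/m$ at CP rank $r$ is at most $\max\{1,\gamma(s)/r\}$, up to logarithms, where
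\begin{equation}
\gamma(s)=\min\bigl\{s,\ \sqrt{sn^q},\ n^{K/2}\bigr\}.
\end{equation}
Section \ref{sec:upper} constructs matching norms. The middle term matters only for odd $K$. For $K=3$, where reshaping gave no improvement in \cite{MHWG}, the optimal number of measurements at bounded rank is, up to logarithms,
\[
n^3/s\quad(s\le n),\qquad n^{5/2}/\sqrt s\quad(n\le s\le n^2),\qquad n^{3/2}\quad(s\ge n^2).
\]

The earlier lower bounds for \eqref{eq:prog} in \cite{OJFEH,MHWG,KSJ} concern combinations of prescribed norms. On the positive side, intractable norms improve on reshaping in tensor completion \cite{YZ,GPY}, and sum-of-squares programs reach about $n^{3/2}$ samples for $K=3$ \cite{BM,PS}. Lower bounds for tensor PCA \cite{HKPRSS} point to $n^{K/2}$ as the limit of that hierarchy.

For general semidefinite programs, the size lower bounds of Lee, Raghavendra and Steurer \cite{LRS} have recently been made exponential \cite{OAI,KL,BI}. We borrow a tool from that work. Those bounds concern total size, which is polynomial for both the SNN and the square norm. Block order has been studied for exact representations \cite{Faw19,Ave}. Closest to our work are Fawzi \cite{Faw18} and Song and Parrilo \cite{SP}. They use hypercontractivity to show that constant-factor approximations of the set of density matrices need many linear inequalities, or many small blocks. To our knowledge, the relation between block order and sample size in \eqref{eq:prog} has not been determined before, even for matrices.

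\section{Block Order of a Regularizer}\label{sec:model}

In this section we fix the class of programs under study and place the known relaxations in it.

\begin{definition}
A convex set has \emph{type $(s,J)$} if it is a linear image of a set
\[
\{\omega\in\mathcal A: M_1(\omega)\succeq0,\dots,M_J(\omega)\succeq0\},
\]
where $\mathcal A$ is an affine subspace of some Euclidean space and each $M_j$ is an affine map into the symmetric matrices of order at most $s$. A convex function $f:\R^N\to\R$ has type $(s,J)$ if its epigraph does.
\end{definition}

We assume no symmetry or homogeneity, and no bound on the coefficients. The function $f$ may depend on $r$ and $m$, but not on $\mathcal G$. Sublevel sets of $f$, and their affine preimages, have the same type as $f$.

Linear programs have $s=1$. Second-order cone programs have $s=2$, because a second-order cone in $\R^d$ has type $(2,d)$. For a matrix $X$ with $p$ rows and with columns $x_l$,
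\begin{equation}\label{eq:nuc}
\|X\|_*=\min\Bigl\{\tfrac12\Bigl(\tr R+\sum_l\alpha_l\Bigr):\begin{pmatrix}\alpha_l&x_l^T\\x_l&R\end{pmatrix}\succeq0\ \text{ for all }l\Bigr\},
\end{equation}
with the minimum at $R=(XX^T)^{1/2}$. The blocks have order $p+1$. This gives the block orders quoted above, with $J=O(N)$.

We say that $f$ \emph{recovers} $\X_0$ if $\X_0$ is the unique solution of \eqref{eq:prog}. Let $\mathcal C=\operatorname{cone}\{v:f(\X_0+v)\le f(\X_0)\}$ be the descent cone. Its statistical dimension is $\delta=\E\operatorname{dist}^2(g,\mathcal C^\circ)$. Here and below, $g$ is standard Gaussian in $\R^N$.

\begin{fact}[{\cite[Theorem 7.1]{ALMT}}]\label{f:almt}
If $m\le\delta/2$, recovery has probability at most $4e^{-\delta/64}$. If $m\ge2\delta$, it has probability at least $1-4e^{-m/32}$.
\end{fact}

The positive constants $c,C$ depend only on $K$ and may change from line to line. We put
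\[
L=\lceil C_0\log(2NsJ)\rceil,
\]
where $C_0$ is a sufficiently large constant. Powers of $L$ are polylogarithmic in $n$ when $sJ$ is quasi-polynomial, and are $n^{o(1)}$ when $sJ\le\exp(n^{o(1)})$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the spectral norm of a matrix. The $L^p$ norms $\|\cdot\|_p$ of matrix-valued functions use the Frobenius norm.

\section{Convexification: Are Small Blocks Enough?}\label{sec:lower}

Our main result holds already for combinations of \emph{sign tensors} $\epsilon^1\circ\dots\circ\epsilon^K$, where $\epsilon^k\in\{\pm1\}^n$.

\begin{theorem}\label{thm:cp}
Let $f$ have type $(s,J)$, let $r\ge1$, and set
\[
\kappa=cL^{-C}\,n^K\min\{1,\ r/\gamma(s)\}.
\]
There is a linear combination $\X_0$ of at most $r$ sign tensors such that, for $1\le m\le\kappa$, the probability that $f$ recovers $\X_0$ is at most $4e^{-\kappa/32}$.
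\end{theorem}

This $\X_0$ has CP rank at most $r$, so it lies in $\mathfrak T_r$. Up to powers of $L$, we obtain the following.
\begin{itemize}
\item Linear and second-order cone regularizers need $n^K$ measurements, even at rank one.
\item For $r\le n$, the bound $rn^{K-1}$ proved in \cite{MHWG} for the SNN holds for \emph{every} regularizer with blocks of order $O(n)$.
\item At CP rank $r$, the square norm is optimal among regularizers with blocks of order $O(n^q)$. For even $K$, larger blocks do not help either.
\end{itemize}
Some dependence on $J$ is necessary. The convex hull of the sign tensors is a vertex-transitive polytope with at most $2^{Kn}$ vertices. Its gauge is given by a linear program and recovers each sign tensor from $O(n)$ measurements \cite{CRPW}.

On $\mathfrak T_r$ the square norm pays $r^q$ rather than $r$. For even $K$, this cost is also unavoidable, even with considerably larger blocks.

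\begin{theorem}\label{thm:tucker}
Let $K$ be even and $1\le r\le n$. Let $f$ have type $(s,J)$ with $s\le(n/r)^{K/2+1}$, and set $\kappa=cL^{-C}r^{K/2}n^{K/2}$. There is $\X_0\in\mathfrak T_r$ such that, for $1\le m\le\kappa$, the probability that $f$ recovers $\X_0$ is at most $4e^{-\kappa/32}$.
\end{theorem}

The square norm itself belongs to this class when $r\le(n/2)^{2/(K+2)}$. Both theorems follow from a principle that does not involve tensors, which we describe next.

\subsection*{Recovering combinations of general atoms}

An \emph{ensemble} is a finitely supported random unit vector $z\in\R^N$ with a symmetric law and with $\E zz^T=I/N$. We call the points of its support $\Z$ \emph{atoms}.

The \emph{sign ensemble} is a uniformly random sign tensor divided by $\sqrt N$. To define the \emph{Tucker ensemble} of rank $r$, fill a core $\mathcal U_0\in(\R^r)^{\otimes K}$ and matrices $U_k\in\R^{n\times r}$ with independent uniform signs, and put
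\[
\xi=r^{-K/2}\,\mathcal U_0\times_1U_1\times_2\dots\times_KU_K,\qquad z=\xi/\|\xi\|.
\]
If $\xi=0$, we instead form $z$ from the first entry of $\mathcal U_0$ and the first column of each $U_k$. The law of $z$ is invariant under permuting and negating slices in each mode, so $z$ is an ensemble. Its atoms lie in $\mathfrak T_r$. For $r=1$ it is the sign ensemble.

The type of $f$ enters only through the following form of the factorization theorem \cite{GPT}, rescaled in the manner of \cite{BDP}.

\begin{lemma}\label{lem:factor}
Let $\mathcal K\supseteq\Z$ have type $(s,J)$. There are functions $Q_0,\dots,Q_J$ from $\Z$ to the symmetric $s\times s$ matrices, with $0\preceq Q_j\preceq I$, with the following property. Every affine function $\ell$ that is nonnegative on $\mathcal K$ can be written on $\Z$ as
\[
\ell(z)=\sum_{j=0}^J\tr\bigl(P_jQ_j(z)\bigr),\qquad P_j\succeq0,\quad\tr P_j\le s\max_{\Z}\ell .
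\]
\end{lemma}

We test this identity against a signed density on $\Z$ that depends on $g$. Its mean should correlate strongly with $g$, while any single block should see it as nearly positive.

\begin{definition}
Let $\mu(g,z)$ be a real function that is polynomial in $g$. Put $a(g)=\E_z\mu(g,z)$ and $y(g)=\E_z[\mu(g,z)z]$. The \emph{strength} of the kernel $\mu$ is $\lambda=\E\ip g{y(g)}$. We call $\mu$ \emph{admissible} if $\|a\|_2\le2$ and, for every $s\times s$ function $Q$ on $\Z$ with $0\preceq Q\preceq I$, the quantity
\[
\eta_Q(g)=\max\bigl\{0,\ -\lambda_{\min}\bigl(\E_z[\mu(g,z)Q(z)]\bigr)\bigr\}
\]
satisfies $\|\eta_Q\|_2\le1/(s(J+1))$.
\end{definition}

\begin{theorem}\label{thm:general}
Suppose an ensemble has an admissible kernel of strength $\lambda$. For every $f$ of type $(s,J)$ and every $k\ge1$, there is a linear combination of at most $k$ atoms at which the statistical dimension of the descent cone satisfies
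\begin{equation}\label{eq:general}
1+\sqrt\delta\ \ge\ \frac{\lambda}{8\sqrt{(\log N)/k}+\|y\|_2}.
\end{equation}
\end{theorem}

The dependence on $k$ comes from a pigeonhole argument. As atoms are added, the largest ratio of a gauge to the Euclidean norm grows by a factor of at most $\sqrt N$ in total. At some step it barely grows, and at that step the descent cone is wide.

It remains to construct kernels, one for each term in $\gamma(s)$. The first is linear in $g$ and applies to any ensemble with moderate tails. As in \cite{Faw18,SP}, the point is that a nonnegative function cannot correlate strongly with a light-tailed one.

\begin{lemma}\label{lem:first}
Suppose that $(\E|\ip vz|^L)^{1/L}\le\psi\|v\|/\sqrt N$ for all $v$. Then $\mu=1+\lambda\ip gz$ is admissible for $\lambda^2=cN/(sL\psi^2)$. It has strength $\lambda$, and $y=\lambda g/N$. For the sign ensemble one may take $\psi=L^{K/2}$.
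\end{lemma}

For the other two kernels, we replace a positive semidefinite function by the square of a polynomial. Let $T_\rho\varphi(x)=\E\varphi(\rho x+\sqrt{1-\rho^2}\,x')$ be the Gaussian noise operator, where $x'$ is standard Gaussian. The next lemma is a Gaussian version, with cruder parameters, of results on the discrete cube in \cite{KL,BI}. We include a short proof.

\begin{lemma}\label{lem:sos}
Let $D=2L^2$ and $\rho=1/(e\sqrt{2L})$. Let $Q$ be a measurable $s\times s$ function on a finite-dimensional Gaussian space, with $0\preceq Q\preceq I$. There is a matrix polynomial $B$ with $s$ rows and degree at most $D$ such that $\|T_\rho Q-BB^T\|_2\le7L^2se^{-L}$.
\end{lemma}

Pairing a linear kernel with a square produces one term for each unfolding of $g$. The unbalanced unfoldings can be large. We add quadratic terms that complete them to squares, a device used for degree-four moment matrices in \cite{HSS}. The main work is to show that, on any fixed $s$-dimensional space of polynomials, the unwanted parts of these corrections grow only like $\sqrt s$.

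\begin{lemma}\label{lem:second}
Let $1\le r\le n$ and $\beta=(n/r)^q+\sqrt{s\,(n/r)^{K-q-1}}$. The Tucker ensemble of rank $r$ has an admissible kernel of strength $\lambda\ge cL^{-C}\sqrt{N/\beta}$, with $y=\lambda g/N$.
\end{lemma}

The last kernel is the truncated likelihood ratio of tensor PCA \cite{HKPRSS,KWB}. This is the pseudo-calibration of \cite{BHKKMP}, which was used against general linear programs in \cite{BR}.

\begin{lemma}\label{lem:third}
The sign ensemble has an admissible kernel of strength $\lambda\ge cL^{-C}n^{K/4}$, with $\|y\|_2\le CL^C\lambda/\sqrt N$.
\end{lemma}

We can now deduce the two theorems. For the sign ensemble, choose the kernel according to the smallest term in $\gamma(s)$: Lemma \ref{lem:first}, Lemma \ref{lem:second} at rank one, or Lemma \ref{lem:third}. In the middle case $s\ge n^q$, so $\beta\le2\sqrt{sn^q}$. In every case
\[
\lambda^2\ge cL^{-C}N/\gamma(s),\qquad\|y\|_2\le CL^C\lambda/\sqrt N .
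\]
Then \eqref{eq:general} with $k=r$ gives $1+\delta\ge3\kappa$ for suitable constants in $\kappa$. If $1\le m\le\kappa$, then $\delta\ge2\kappa$, and Fact \ref{f:almt} proves Theorem \ref{thm:cp}.

Under the hypotheses of Theorem \ref{thm:tucker}, Lemma \ref{lem:second} has $\beta\le2(n/r)^{K/2}$. The same argument, with the Tucker ensemble and $k=1$, proves that theorem.

\section{Matching Convexifications: Strips and Partial Transposes}\label{sec:upper}

Two modifications of the square norm attain the lower bound. To use smaller blocks, put $p=\min\{s-1,n^q\}$ and cut $\X_\square$ into $\lceil n^q/p\rceil$ strips of at most $p$ rows. Let $f_1$ be the sum of the nuclear norms of the strips.

To profit from larger blocks, suppose $K$ is odd and $s>n^q$. Put $d=n^q$ and $b=\min\{n,\lfloor(s-1)/d\rfloor\}$. Group the modes so that $\X$ has size $d\times d\times n$. Cut its last mode to obtain $\lceil n/b\rceil$ pieces of size at most $d\times d\times b$. A piece $X$ has slices $X_1,\dots,X_d\in\R^{d\times b}$, with vectorizations $x_l$. The partial transpose on $\R^d\otimes\R^b$ is the linear map with $(A\otimes B)^\Gamma=A\otimes B^T$. We add one constraint to \eqref{eq:nuc}:
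\begin{equation}\label{eq:ppt}
\|X\|_\Gamma=\min\Bigl\{\tfrac12\Bigl(\tr R+\sum_l\alpha_l\Bigr):\begin{pmatrix}\alpha_l&x_l^T\\x_l&R\end{pmatrix}\succeq0\ \text{ for all }l,\quad R^\Gamma\succeq0\Bigr\}.
\end{equation}
Let $f_2$ be the sum of these norms over the pieces. The extra constraint encodes the Cauchy--Schwarz certificate of \cite{BM,HSS}.

\begin{theorem}\label{thm:upper}
Let $s\ge2$. The norms $f_1$ and $f_2$ have type $(s,2N)$. A fixed tensor of CP rank at most $r$ is recovered with probability at least $1-4e^{-m/32}$
\begin{enumerate}
\item[(1)] by $f_1$, if $m\ge CrN/\min\{s,n^q\}$;
\item[(2)] by $f_2$, if $K$ is odd, $s>n^q$, $r\le\sqrt b$ and $m\ge Cr^2N\log n/\gamma(s)$.
\end{enumerate}
\end{theorem}

If $K$ is even or $s\le n^q$, then $\gamma(s)=\min\{s,n^q\}$, and part (1) matches Theorem \ref{thm:cp} for every $r$. In the remaining case $d\sqrt b\ge\gamma(s)/\sqrt2$, so for $r>\sqrt b$ part (1) already gives the bound stated in part (2). There the upper and lower bounds differ by at most a factor $r$, apart from logarithms. Tensors in $\mathfrak T_r$ have CP rank at most $r^{K-1}$. Hence, at bounded CP or Tucker rank, the optimal number of measurements is $n^K/\gamma(s)$, up to powers of $L$, for all $K$ and $s$.

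\section{Conclusion}

We have determined how the order of the semidefinite blocks in a convex regularizer limits tensor recovery from Gaussian measurements. Table \ref{tab} collects the results. The SNN and the square norm are two points on the same optimal curve, and the square norm's gain is paid for by its larger blocks.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Rank & Block order & Necessary & Sufficient\\
\hline\hline
CP & $s\le n^q$ & $rn^K/s$ & $rn^K/s$\\
CP, $K$ even & $s\ge n^q$ & $rn^{K/2}$ & $rn^{K/2}$\\
CP, $K$ odd & $n^q\le s\le n^{q+1}$ & $rn^K/\sqrt{sn^q}$ & $r^2n^K/\sqrt{sn^q}$\\
CP, $K$ odd & $s\ge n^{q+1}$ & $rn^{K/2}$ & $r^2n^{K/2}$\\
Tucker, $K$ even & $n^q<s\le(n/r)^{q+1}$ & $r^{K/2}n^{K/2}$ & $r^{K/2}n^{K/2}$ \cite{MHWG}\\
\hline
\end{tabular}
\caption{Numbers of measurements, up to powers of $L$ and capped at $n^K$.}\label{tab}
\end{table}

Some questions remain. We have not closed the factor $r$ for odd $K$ and large blocks, and we have not found the best power of the Tucker rank in general. The powers of $L$ are not optimized. Our lower bounds concern exact recovery with a regularizer chosen before the measurements. They do not cover tensor completion, or programs whose blocks are built from $\mathcal G$.

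\appendix

\section{Two Standard Inequalities}

\begin{fact}[{Hypercontractivity, \cite[Chapters 9--11]{OD}}]\label{f:hyper}
The operator $T_\rho$ multiplies the Hermite component of degree $k$ by $\rho^k$. For $1<p\le p'$ and $\rho^2\le(p-1)/(p'-1)$, it is a contraction from $L^p$ to $L^{p'}$. A polynomial $\varphi$ of degree $k$ in independent standard Gaussians, or in independent uniform signs, satisfies $\|\varphi\|_p\le(p-1)^{k/2}\|\varphi\|_2$ for $p\ge2$. These statements also hold for functions with values in a Euclidean space.
\end{fact}

Consider a family of $d_1\times d_2$ matrices $(A_i)$ or $(A_{ij})$, with $i,j\le N$. A \emph{flattening} of the family is a block matrix obtained by attaching each of the indices $i,j$ to either the rows or the columns. There are two flattenings in the first case and four in the second. Let $\varsigma$ be the largest of their spectral norms.

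\begin{fact}[{Noncommutative Khintchine inequality and its iterate, \cite[\S9.8]{Pis}; see also \cite{BLNH}}]\label{f:nck}
For $p\ge\max\{2,\log(N^2(d_1+d_2))\}$,
\[
\Bigl(\E\Bigl\|\sum_ig_iA_i\Bigr\|^p\Bigr)^{1/p}\le C\sqrt p\,\varsigma,\qquad
\Bigl(\E\Bigl\|\sum_{i,j}(g_ig_j-\delta_{ij})A_{ij}\Bigr\|^p\Bigr)^{1/p}\le Cp\,\varsigma .
\]
\end{fact}

The second inequality is usually stated for $g_ig'_j$, with $g'$ an independent copy of $g$. To obtain our form, use Jensen's inequality to replace $\delta_{ij}$ by $g'_ig'_j$. Then note that $g_ig_j-g_i'g_j'=h_ih_j'+h_i'h_j$ for the independent standard Gaussian vectors $h,h'=(g\pm g')/\sqrt2$. By Markov's inequality, each norm exceeds $e$ times its bound with probability at most $e^{-p}$.

\section{Proofs for Section \ref{sec:lower}}

We call a quantity \emph{negligible} if it is at most $C(NsJ)^Ce^{-cL}$, with $c,C$ independent of $C_0$. We choose $C_0$ so large that each of the finitely many negligible bounds below is at most $1/(s(J+1))$.

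\begin{proof}[\bf Proof of Lemma \ref{lem:factor}]
Let $\Omega\subseteq\mathcal A$ be the feasible set whose image is $\mathcal K$. Replace $\mathcal A$ by the affine hull of $\Omega$, and take $\omega_0$ in the relative interior of $\Omega$. The kernel of $M_j(\omega_0)$ lies in the kernel of $M_j(\omega)$ for all $\omega\in\Omega$, and hence for all $\omega\in\mathcal A$. After restricting each block to the orthogonal complement of that kernel, $\omega_0$ is strictly feasible.

Add the block $M_0=1$. By strong duality, the pullback of $\ell$ equals $\sum_{j=0}^J\tr(P_jM_j(\omega))$ on $\mathcal A$, for some $P_j\succeq0$. Fix a preimage $\omega(z)\in\Omega$ of each atom, and set $Q_j(z)=M_j(\omega(z))$.

We now rescale each block, independently of $\ell$. Restrict it to the span of the ranges of the $Q_j(z)$. Let $\bar Q_j$ maximize the determinant over the convex hull of the $Q_j(z)$. First-order optimality gives $\tr(\bar Q_j^{-1}Q_j(z))\le s$ for every atom. Apply a congruence to $Q_j$, and the inverse congruence to $P_j$, so that $\bar Q_j=I/s$. Then $\tr Q_j(z)\le1$ and $\tr P_j=s\tr(P_j\bar Q_j)\le s\max_\Z\ell$. Finally, pad with zeros to order $s$.
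\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:general}]
Let $|\cdot|_S$ be the gauge of $S=\{f\le f(0)+1\}$. It is finite, nonnegative and sublinear. Let $\phi_j$ be the maximum of $|w|_S$ over linear combinations $w$ of at most $j$ atoms with $\|w\|\le1$. Every $w\in\R^N$ equals $N\,\E[\ip wzz]$, so
\[
|w|_S\le N\phi_1\E|\ip wz|\le\sqrt N\phi_1\|w\|.
\]
If $\phi_1=0$, then $S=\R^N$, so $f$ is constant and $\delta=N$. In that case \eqref{eq:general} holds because $\lambda\le\sqrt N\|y\|_2$. Assume from now on that $\phi_1>0$.

Put $\sigma^2=\min\{1,(\log N)/k\}$. We claim that there is a unit vector $x$, a combination of at most $k$ atoms, with $|x|_S>0$ and
\begin{equation}\label{eq:flat}
|x+\sigma\Pi z|_S\le(1+2\sigma^2)\,|x|_S\qquad\text{for all }z\in\Z,
\end{equation}
where $\Pi=I-xx^T$.

If $k\le\log N$, then $\sigma=1$. Take $x$ attaining $\phi_1$. The left side of \eqref{eq:flat} is $|(1-\ip xz)x+z|_S\le3\phi_1$, as required.

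If $k>\log N$, we use $\phi_{k+1}\le\sqrt N\phi_1$. It gives some $j\le k$ with $\phi_{j+1}\le e^{\sigma^2/2}\phi_j$. Take $x$ attaining $\phi_j$. The vector $x+\sigma\Pi z$ is a combination of at most $j+1$ atoms and has length at most $\sqrt{1+\sigma^2}$. Its gauge is therefore at most $e^{\sigma^2}\phi_j\le(1+2\sigma^2)\phi_j$. This proves the claim.

Set $x_0=x/|x|_S$. This is a boundary point of $S$, so $f(x_0)=f(0)+1$, and the descent cone at $x_0$ is $\mathcal C=\operatorname{cone}(S-x_0)$. The set
\[
\mathcal K=\bigl\{w:\ x+\sigma\Pi w\in(1+2\sigma^2)|x|_S\,S\bigr\}
\]
has type $(s,J)$, and contains $\Z$ by \eqref{eq:flat}.

Let $v=v(g)$ be the projection of $g$ onto $\mathcal C^\circ$, so that $\E\|g-v\|^2=\delta$. The functional $\ip v\cdot$ is maximized over $S$ at $x_0$. Hence $\ip v{x+\sigma\Pi w}\le(1+2\sigma^2)\ip vx$ for $w\in\mathcal K$. In other words,
\[
\ell(w)=h-\ip uw,\qquad h=2\sigma\ip vx,\quad u=\Pi v,
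\]
is nonnegative on $\mathcal K$. Since $\ell(z)+\ell(-z)=2h$, we have $0\le\ell\le2h$ on $\Z$. For each $g$, Lemma \ref{lem:factor} now gives
\[
ah-\ip uy=\E_z[\mu(g,z)\ell(z)]\ge-2sh\sum_{j=0}^J\eta_{Q_j}(g).
\]
The $Q_j$ do not depend on $g$. Taking expectations and using admissibility, we obtain
\[
\E\ip uy\le4\|h\|_2\le8\sigma(1+\sqrt\delta).
\]
On the other hand, $g-u=\ip gxx+\Pi(g-v)$ has $L^2$ norm at most $1+\sqrt\delta$. Thus $\E\ip uy\ge\lambda-(1+\sqrt\delta)\|y\|_2$. The two inequalities give \eqref{eq:general}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:first}]
The definition of an ensemble gives $a=1$ and $y=\lambda g/N$. Given $Q$, put
\[
\bar Q=\E Q+e^{-L}I,\qquad W(z)=\bar Q^{-1/2}Q(z)\bar Q^{-1/2},\qquad W_i=\E[z_iW(z)].
\]
Then $0\preceq W\preceq e^LI$ and $\E W\preceq I$. For unit vectors $v,v'\in\R^s$, the function $\varphi=v^TWv'$ therefore has $\|\varphi\|_1\le1$ and $\|\varphi\|_\infty\le e^L$. Hence $\|\varphi\|_{L/(L-1)}\le e$. By H\"older's inequality and the hypothesis, $\|\E[\varphi z]\|\le e\psi/\sqrt N$. Squaring, and summing over $v'$ in an orthonormal basis, gives
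\[
\sum_iW_i^2\preceq\frac{e^2s\psi^2}N\,I .
\]
By Fact \ref{f:nck} with $p=L$, we have $\lambda\|\sum_ig_iW_i\|\le1$ outside an event of probability $e^{-L}$. Outside that event,
\[
\E_z[\mu Q]+e^{-L}I=\bar Q^{1/2}\Bigl(I+\lambda\sum_ig_iW_i\Bigr)\bar Q^{1/2}\succeq0 .
\]
For every $g$ we have $\eta_Q\le\E_z|\mu|\le1+\|g\|$, because $\psi\ge1$ and so $\lambda\le\sqrt N$. Thus $\|\eta_Q\|_2\le e^{-L}+C\sqrt Ne^{-L/4}$, which is negligible. The value of $\psi$ for the sign ensemble follows from Fact \ref{f:hyper}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:sos}]
Put $\theta=e^{-1/L}$ and define
\[
Q^{(0)}=Q,\qquad B_j=T_\theta\sqrt{Q^{(j)}},\qquad Q^{(j+1)}=T_\theta Q^{(j)}-B_j^2 .
\]
A random symmetric matrix $A$ with $0\preceq A\preceq tI$ satisfies
\[
0\preceq\E A^2-(\E A)^2\preceq\E(A-tI/2)^2\preceq t^2I/4 .
\]
By induction, $0\preceq Q^{(j)}\preceq4^{-j}I$ everywhere. Unrolling the recursion gives
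\begin{equation}\label{eq:unroll}
T_{1/e}Q=\sum_{j<L}T_{\theta^{L-1-j}}(B_j^2)+Q^{(L)}.
\end{equation}

Let $p=1+1/(2L)$, so that $2p-1\le1/\theta$. By Fact \ref{f:hyper}, the degree $k$ component of $B_j$ has $L^{2p}$ norm at most $\sqrt s\,e^{-k/(2L)}$. The Hermite truncation $\tilde B_j$ of $B_j$ at degree $D$ thus satisfies $\|B_j-\tilde B_j\|_{2p}\le2L\sqrt s\,e^{-L}\le\sqrt s$. Since $\|B_j\|_{2p}\le\sqrt s$, H\"older's inequality gives $\|B_j^2-\tilde B_j^2\|_p\le6Lse^{-L}$.

Apply $T_{\sqrt{p-1}}$, a contraction from $L^p$ to $L^2$, to \eqref{eq:unroll}, and replace each $B_j$ by $\tilde B_j$. This shows that $T_\rho Q$ is within $6L^2se^{-L}+\sqrt s\,4^{-L}$ of a sum of terms $T_{\rho_j}(\tilde B_j^2)$. Each term is an average of squares of symmetric matrix polynomials of degree at most $D$. Factoring the positive semidefinite Gram matrix of their coefficients writes the sum as $BB^T$.
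\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:second}]
\emph{Step 1: unfoldings.} Let $x=(x^0,\dots,x^K)$ be standard Gaussian, with $x^0\in E_0=(\R^r)^{\otimes K}$ and $x^k\in E_k=\R^{n\times r}$. Put
\[
\mathcal M(x)=r^{-K/2}\,x^0\times_1x^1\times_2\dots\times_Kx^K .
\]
For $u\in\R^N$, define $\hat u\in E_0\otimes\dots\otimes E_K$ by $\ip{\hat u}{x^0\otimes\dots\otimes x^K}=\ip u{\mathcal M(x)}$. Up to the order of its indices, $\hat u$ is the tensor product of $u$ with $K$ copies of $I_r/\sqrt r$. The $k$th copy joins mode $0$ to mode $k$. In particular, $u\mapsto\hat u$ is an isometry.

For $A\subseteq\{0,\dots,K\}$, let $\hat u_A$ be the unfolding whose rows are indexed by the modes in $A$, and let $\pi_A=\|\E\,\hat g_A\hat g_A^T\|$. Write $j(A)=|A\setminus\{0\}|$. The unfolding separates the two ends of $j(A)$ copies of $I_r/\sqrt r$ if $0\notin A$, and of $K-j(A)$ copies if $0\in A$. Each separated copy contributes a factor $1/r$ to $\pi_A$, and $g$ contributes $n^{K-j(A)}$. Hence $\pi_A\le(n/r)^{K-j(A)}$ whenever $j(A)\ge K/2$.

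Call $A$ \emph{large}, \emph{balanced} or \emph{small} according as $j(A)$ is greater than, equal to or less than $K/2$. Taking complements exchanges large and small sets. We have
\begin{equation}\label{eq:pi}
\pi_A\le\beta\ \text{ if $A$ is not small},\qquad\sqrt{s\pi_A}\le\beta\ \text{ if $A$ is large}.
\end{equation}

\emph{Step 2: the kernel.} Take $D$ and $\rho$ from Lemma \ref{lem:sos}. With a large constant $C_1$, set
\begin{gather*}
\Lambda=D^{K+1},\qquad\Theta=C_1L\Lambda^2\beta,\qquad R=8\cdot5^{K+1}\Lambda,\\
\omega_A=R^{K+2-|A|},\qquad t^{-2}=8\cdot5^{K+1}R^{2K+4}\Theta .
\end{gather*}
Let $H_S=\hat g_S\hat g_S^T-\E\,\hat g_S\hat g_S^T$, and define
\[
\nu_g(x)=1+t\ip g{\mathcal M(x)}+t^2\sum_{S\text{ large}}\omega_S^2\sum_{i,j}H_S[i,j]\prod_{k\in S}\bigl(x^k_{i_k}x^k_{j_k}-\delta_{i_kj_k}\bigr).
\]
Here $i=(i_k)_{k\in S}$ and $j=(j_k)_{k\in S}$ are multi-indices.

Realize the Tucker ensemble as a function $z(x)$, through $\xi=\mathcal M(\operatorname{sign}x)$. Let $\mu(g,z)$ be the conditional expectation of $T_\rho\nu_g(x)$ given $z(x)=z$. Then $a=1$. The function $z(x)$ is odd in $x^1$, and all terms of $\nu_g$ except the second are even in $x^1$. Conditioning on the signs, and using invariance under permuting and negating slices, we find
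\[
y=t\rho^{K+1}(2/\pi)^{(K+1)/2}\,\E[\ip g\xi z]=t\rho^{K+1}(2/\pi)^{(K+1)/2}\,\frac{\E\|\xi\|}N\,g .
\]
Since $\|\xi\|_2=\sqrt N$ and $\|\xi\|_4\le C\sqrt N$, we have $\E\|\xi\|\ge c\sqrt N$. So $y=\lambda g/N$ with $\lambda\ge cL^{-C}\sqrt{N/\beta}$. Admissibility will follow from the next claim.

\medskip\noindent\textbf{Claim.} \emph{Let $V$ be a fixed space of vector-valued polynomials in $x$ of degree at most $D$, with $\dim V\le s$. With probability at least $1-Ce^{-L}$, we have $\E_x[\nu_g(x)\|\varphi(x)\|^2]\ge0$ for all $\varphi\in V$.}\medskip

\emph{Step 3: expansion.} In Steps 3--5, norms and inner products of polynomials are taken in $L^2(x)$. Let $\partial_A\varphi$ be the array of all derivatives $\partial_{i_A}\varphi=\prod_{k\in A}(\partial/\partial x^k_{i_k})\,\varphi$. The Hermite expansion gives $\|\nabla\varphi\|^2\le D\|\varphi\|^2$ for every vector-valued polynomial of degree at most $D$. Therefore
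\begin{equation}\label{eq:der}
\|\partial_A\varphi\|^2\le\Lambda\|\varphi\|^2 .
\end{equation}
Define a linear map $\Phi_A$ on $V\otimes\R^N$ by $\Phi_A(\varphi\otimes u)=\hat u_A^T\,\partial_A\varphi$. For unit $\varphi\in V$, write $w_A=\|\Phi_A(\varphi\otimes g)\|$. Then
\begin{equation}\label{eq:Phi}
\E_gw_A^2\le\Lambda\pi_A,\qquad\|\Phi_A\|^2\le\Lambda\min\{s,\pi_{A^c}\}.
\end{equation}
The first bound follows from \eqref{eq:der} and the definition of $\pi_A$. For the bound $\Lambda s$, expand in an orthonormal basis $(\varphi_\alpha)$ of $V$, use $\|\sum_\alpha\Phi_A(\varphi_\alpha\otimes u_\alpha)\|\le\sqrt\Lambda\sum_\alpha\|u_\alpha\|$, and apply Cauchy--Schwarz. For the bound $\Lambda\pi_{A^c}$, note that $\Phi_A$ is $\partial_A$ followed by the map $v\otimes u\mapsto\hat u_A^Tv$. The squared norm of this map is $\|\E\,\hat g_A^T\hat g_A\|=\pi_{A^c}$.

For a large set $S$ and $A,B\subseteq S$, put
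\[
\tau_{SAB}(\varphi,\varphi',u,u')=\ip{\hat u_S}{M\hat u'_S},\qquad
M[i,j]=\ip{\partial_{i_A}\partial_{j_{S\setminus B}}\varphi}{\partial_{i_{S\setminus A}}\partial_{j_B}\varphi'}.
\]
There are at most $5^{K+1}$ such triples. Summing first over $i_A,j_B$, or first over $i_{S\setminus A},j_{S\setminus B}$, gives two factorizations:
\begin{align}
\tau_{SAB}&=\ip{\partial_{S\setminus B}\Phi_A(\varphi\otimes u)}{\partial_{S\setminus A}\Phi_B(\varphi'\otimes u')}\label{eq:fac1}\\
&=\ip{\partial_A\Phi_{S\setminus B}(\varphi\otimes u')}{\partial_B\Phi_{S\setminus A}(\varphi'\otimes u)}.\label{eq:fac2}
\end{align}
In each line, the two arrays have the same free indices and are paired accordingly. For unit $\varphi$, Gaussian integration by parts and the Leibniz rule give
\begin{equation}\label{eq:expand}
\E_x[\nu_g(x)\|\varphi(x)\|^2]=1+t\sum_A\ip{\Phi_A(\varphi\otimes g)}{\partial_{A^c}\varphi}+t^2\sum_{S,A,B}\omega_S^2\,(\tau_{SAB}-\E_g\tau_{SAB}),
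\end{equation}
where $\tau_{SAB}$ is evaluated at $(\varphi,\varphi,g,g)$.

Call a triple \emph{light} if at least one of $A,B$ is small and at least one of $S\setminus A,S\setminus B$ is small. Otherwise call it \emph{heavy}.

\emph{Step 4: random estimates.} Fix a light triple. View $\tau_{SAB}$ as a family of matrices on $V$, indexed by $u$ and $u'$. We show that its four flattenings have norm at most $\Lambda^2\beta$.

By \eqref{eq:fac1} and \eqref{eq:der}, the flattening $(\varphi,u\,|\,\varphi',u')$ has norm at most $\Lambda\|\Phi_A\|\|\Phi_B\|$. One of $A,B$ has a large complement. In \eqref{eq:Phi}, use the bound involving $\pi$ for that set and the bound involving $s$ for the other. By \eqref{eq:pi}, the norm is at most $\Lambda^2\beta$. The flattening $(\varphi,u'\,|\,\varphi',u)$ is bounded in the same way, using \eqref{eq:fac2}.

For unit $\varphi,\varphi'$, Cauchy--Schwarz and \eqref{eq:der} give $\|M\|_F\le\Lambda^2$. Let $u$ and $u'$ run over an orthonormal basis of $\R^N$. By Bessel's inequality,
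\[
\sum_{u,u'}\ip{\hat u_S}{M\hat u'_S}^2\le\sum_{u'}\|M\hat u_S'\|_F^2\le\Lambda^4\pi_S .
\]
Now sum also over $\varphi$, or over $\varphi'$, in an orthonormal basis of $V$. This bounds each of the two remaining flattenings by $\Lambda^2\sqrt{s\pi_S}\le\Lambda^2\beta$.

Next let $A$ be balanced. The map $\varphi\mapsto\Phi_A(\varphi\otimes g)$ is a Gaussian matrix whose range lies in a fixed space of dimension at most $sN$. By \eqref{eq:Phi} and \eqref{eq:pi}, both of its flattenings have norm at most $\sqrt{\Lambda\beta}$.

Apply Fact \ref{f:nck} with $p=L$. With probability at least $1-Ce^{-L}$, the following hold for all unit $\varphi\in V$:
\begin{equation}\label{eq:good}
|\tau_{SAB}-\E_g\tau_{SAB}|\le\Theta\ \text{ for light triples},\qquad w_A^2\le\Theta\ \text{ for balanced }A.
\end{equation}

\emph{Step 5: completing the squares.} Assume \eqref{eq:good} and fix a unit $\varphi\in V$. Put $\zeta_A=t\omega_Aw_A$, and let $\zeta$ be the largest $\zeta_A$ over sets $A$ that are not small. By the choice of $t$, we have $\zeta_A\le1$ for balanced $A$.

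Each term of the first sum in \eqref{eq:expand} is unchanged when $A$ is replaced by $A^c$, and one of these two sets is not small. Since $\omega_A\ge R$, the first sum contributes at least $-2^{K+1}\sqrt\Lambda\,\zeta/R\ge-\zeta/8$.

For a heavy triple, \eqref{eq:fac1} or \eqref{eq:fac2} gives $|\tau_{SAB}|\le\Lambda w_{A'}w_{B'}$ for two sets $A',B'\subseteq S$ that are not small. In particular, $|\E_g\tau_{SAB}|\le\Lambda^2\beta\le\Theta$. These means and the light triples together contribute at least $-5^{K+1}t^2R^{2K+4}\Theta=-1/8$.

The heavy triples $(S,S,S)$ and $(S,\emptyset,\emptyset)$ have $\tau_{SAB}=w_S^2$. They contribute $2\zeta_S^2$. For any other heavy triple, $A'$ or $B'$ is a proper subset of $S$, so $\omega_S^2\le\omega_{A'}\omega_{B'}/R$. These triples contribute at least $-5^{K+1}\Lambda\zeta^2/R=-\zeta^2/8$ in total. Therefore
\[
\E_x[\nu_g(x)\|\varphi(x)\|^2]\ge\frac78-\frac\zeta8-\frac{\zeta^2}8+2\sum_{S\text{ large}}\zeta_S^2 .
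\]
The right side is positive if $\zeta\le1$. If $\zeta>1$, then $\zeta=\zeta_S$ for some large $S$, and the right side is again positive. This proves the Claim.

\emph{Step 6: admissibility.} Given $Q$, apply Lemma \ref{lem:sos} to the function $Q(z(x))$, and let $B$ be the resulting matrix polynomial. Apply the Claim to $V=\{B^Tv:v\in\R^s\}$. Outside an event $\mathcal E$ of probability at most $Ce^{-L}$, we have $\E_x[\nu_gBB^T]\succeq0$. Since $\E_z[\mu Q]=\E_x[\nu_g\,T_\rho(Q\circ z)]$, it follows that
\[
\eta_Q(g)\le(\E_x\nu_g^2)^{1/2}\,\bigl(7L^2se^{-L}+\mathbf 1_{\mathcal E}\bigr).
\]
Finally, $t\omega_S\le1$ and $\|H_S\|_F\le\|g\|^2+N$. So the first factor has $L^4(g)$ norm at most $CN$, and $\|\eta_Q\|_2$ is negligible.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:third}]
Take $D$ and $\rho$ from Lemma \ref{lem:sos}, and put $\alpha=((2D+1)/n)^{K/2}$. Let $z'$ be an independent copy of $z$. Then $\ip z{z'}$ is a product of $K$ independent averages of $n$ signs. By Fact \ref{f:hyper}, $\E|\ip z{z'}|^k\le\alpha^k$ for $k\le2D+1$.

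Let $\mathrm{He}_k$ be the monic Hermite polynomials, and define
\[
\mu_t(g,z)=\sum_{k\le2D}\frac{t^k}{k!}\mathrm{He}_k(\ip gz).
\]
This is the Hermite truncation of $\exp(t\ip gz-t^2/2)$. So, for polynomials $\varphi$ of degree at most $2D$,
\begin{equation}\label{eq:shift}
\E_g[\mu_t(g,z)\varphi(g)]=\E_g\varphi(g+tz),\qquad
\E_g[\mu_t(g,z)\mu_t(g,z')]=\sum_{k\le2D}\frac{t^{2k}\ip z{z'}^k}{k!}.
\end{equation}

Set $\lambda_0=\alpha^{-1/2}$, $\lambda=\rho\lambda_0$ and $\mu=\mu_\lambda$. By the first identity, the strength is $\lambda\ge cL^{-C}n^{K/4}$. By the second identity and $\E\ip z{z'}=0$,
\[
\|a\|_2^2\le e,\qquad\|y\|_2^2\le\sum_{k\ge1}\frac{\lambda^{2k}\alpha^{k+1}}{k!}\le2\lambda^2\alpha^2=\frac{2(2D+1)^K\lambda^2}N .
\]

Given $Q$, let $F_0=\E_z[\mu_{\lambda_0}Q]$ and $F=\E_z[\mu Q]=T_\rho F_0$. The second identity also gives $\|F_0\|_2^2\le es$. Let $P(g)$ be the projector onto the negative eigenspace of $F(g)$. Apply Lemma \ref{lem:sos} to $P$, obtaining $B$. By \eqref{eq:shift},
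\[
\E\tr(F_0BB^T)=\E\tr\bigl(Q(z)\,(BB^T)(g+\lambda_0z)\bigr)\ge0 .
\]
Consequently,
\[
\|\eta_Q\|_1\le-\E\tr(FP)=-\E\tr(F_0\,T_\rho P)\le7L^2se^{-L}\sqrt{es}.
\]
Since $\rho^2\le1/3$, Fact \ref{f:hyper} gives $\|\eta_Q\|_4\le\|F\|_4\le\sqrt{es}$. Hence $\|\eta_Q\|_2\le\|\eta_Q\|_1^{1/3}\|\eta_Q\|_4^{2/3}$ is negligible.
\end{proof}

\section{Proofs for Section \ref{sec:upper}}

The types of $f_1$ and $f_2$ can be read off from \eqref{eq:nuc} and \eqref{eq:ppt}. By Fact \ref{f:almt}, it remains to bound $\delta$. As in \cite{CRPW}, we use $\delta\le\E\|g-\tau v\|^2$, where $\tau\ge0$ and $v\in\partial f(\X_0)$ may depend on $g$.

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}(1)]
Take $\tau=\|g_\square\|$, so that $\E\tau^2\le Cn^{K-q}$. Each strip of $(\X_0)_\square$ has rank at most $r$. Let $U\Sigma V^T$ be its compact singular value decomposition, and let $G$ be the corresponding strip of $g_\square$. Put $H=(I-UU^T)G(I-VV^T)$.

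Since $\|H\|\le\tau$, the matrix $UV^T+H/\tau$ is a subgradient of the nuclear norm at the strip. Also, $G-H$ is the projection of $G$ onto a subspace of dimension at most $2rn^{K-q}$. Summing over the strips,
\[
\delta\le\lceil n^q/p\rceil\,(4rn^{K-q}+2r\,\E\tau^2)\le CrN/p .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}(2)]
We work with one piece, and assume its last dimension is $b$. The same bounds hold for a smaller piece.

\emph{The dual norm.} Let $\mathcal P=\{R:R\succeq0,\ R^\Gamma\succeq0\}$. For a piece $G$ with vectorized slices $g_l$, the dual norm of \eqref{eq:ppt} satisfies
\begin{equation}\label{eq:dual}
\|G\|^\circ\le1\iff\sum_lg_l^TRg_l\le\tr R\ \text{ for all }R\in\mathcal P .
\end{equation}
For one direction, the constraints in \eqref{eq:ppt} imply $2\ip{g_l}{x_l}\le\alpha_l+g_l^TRg_l$. For the other, test with $x_l=Rg_l$ and $\alpha_l=g_l^TRg_l$.

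For orthogonal projectors $P,P'$, the map $R\mapsto(P\otimes P')R(P\otimes P')$ preserves $\mathcal P$. Projecting the first mode decreases $\sum_lg_lg_l^T$. Hence orthogonal projections in any of the three modes do not increase $\|\cdot\|^\circ$. Moreover, if $\|G\|^\circ\le1$ and all $g_l$ lie in the range of $P\otimes P'$, then
\begin{equation}\label{eq:local}
\sum_lg_l^TRg_l\le\tr\bigl((P\otimes P')R\bigr)\qquad\text{for all }R\in\mathcal P.
\end{equation}

\emph{Subgradients.} We follow the pattern used in \cite{YZ} for the tensor nuclear norm. Let $P_1,P_2,P_3$ project onto the three mode ranges of the piece of $\X_0$. Each has rank at most $r$. Projecting any subgradient gives a subgradient $S=(P_1\otimes P_2\otimes P_3)S$. Write $S_l$ for its slices and $s_l$ for their vectorizations. Testing \eqref{eq:dual} with $P_2\otimes P_3$, $vv^T\otimes P_3$ and $P_2\otimes vv^T$ shows that
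\begin{equation}\label{eq:S}
\|S\|^2\le r^2,\qquad\Bigl\|\sum_lS_lS_l^T\Bigr\|\le r,\qquad\Bigl\|\sum_lS_l^TS_l\Bigr\|\le r .
\end{equation}

Let $G$ be the corresponding piece of $g$. Write $G=G^0+H^1+H^2+H^3$, where
\[
H^1=(P_1^\perp\otimes P_2^\perp\otimes I)G,\quad H^2=(P_1^\perp\otimes P_2\otimes P_3^\perp)G,\quad H^3=(P_1\otimes P_2^\perp\otimes P_3^\perp)G .
\]
Then $G^0$ is the projection of $G$ onto a subspace of dimension at most $3r^2d$. Let $h_l$ be the vectorized slices of $H^3$, and put $W=\sum_ls_lh_l^T$. Suppose that
\[
\tau\ge\max\{\|G\|^\circ,\ \|W^\Gamma\|\}.
\]
We check that each $S+H^i/\tau$ satisfies \eqref{eq:dual}.

For $i=1,2$, the cross terms vanish, because the ranges in the first mode are orthogonal. By \eqref{eq:local}, the two remaining terms are bounded by the traces of $R$ on two orthogonal subspaces.

For $i=3$, \eqref{eq:local} bounds the two squares by $\tr((P_2\otimes P_3)R)$ and $\tr((P_2^\perp\otimes P_3^\perp)R)$. We have $W^\Gamma=(P_2\otimes P_3^\perp)W^\Gamma(P_2^\perp\otimes P_3)$ and $R^\Gamma\succeq0$. So the cross term satisfies
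\[
\frac2\tau\tr(RW)=\frac2\tau\tr(R^\Gamma W^\Gamma)\le\tr\bigl((P_2\otimes P_3^\perp)R\bigr)+\tr\bigl((P_2^\perp\otimes P_3)R\bigr).
\]
The four traces add up to $\tr R$, as required.

Each $H^i$ is orthogonal to the piece of $\X_0$. Thus the three tensors $S+H^i/\tau$ are subgradients, and so is their average $v$. By \eqref{eq:S},
\begin{equation}\label{eq:piece}
\|G-3\tau v\|^2=\|G^0-3\tau S\|^2\le2\|G^0\|^2+18r^2\tau^2 .
\end{equation}

\emph{The size of $\tau$.} By \eqref{eq:dual}, $(\|G\|^\circ)^2\le\|(\sum_lg_lg_l^T)^\Gamma\|$. The $((i,j),(i',j'))$ entry of this matrix is $\sum_lG_l[i,j']G_l[i',j]$, and its mean is $dI$. Its coefficient array is a product of five Kronecker deltas, one for each of $l,i,i',j,j'$. The norm of a flattening is the square root of the product of the ranges of those deltas whose two ends lie on the same side. The four norms are therefore $d\sqrt b$, $d\sqrt b$, $d$ and $b$.

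Next, $\|W^\Gamma\|=\|\sum_lS_l\otimes(P_2^\perp G_lP_3^\perp)^T\|\le\|\sum_lS_l\otimes G_l^T\|$. By \eqref{eq:S} and $b\le d$, both flattenings of this Gaussian matrix have squared norm at most $dr\le d\sqrt b$.

Let $\tau$ be the smallest value that works for all pieces. There are at most $n$ pieces, so Fact \ref{f:nck}, with exponent $C\log n$, gives $\E\tau^2\le Cd\sqrt b\log n$. Summing \eqref{eq:piece} over the pieces,
\[
\delta\le C\,\frac nb\,r^2d\sqrt b\log n=\frac{Cr^2N\log n}{d\sqrt b}.
\]
If $b=n$, then $d\sqrt b=n^{K/2}$. Otherwise $s\le2db$, so $d\sqrt b\ge\sqrt{sn^q/2}$. In both cases $d\sqrt b\ge\gamma(s)/\sqrt2$, which completes the proof.
\end{proof}

\end{document}
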